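\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{\LARGE \bf Exact Nash Equilibria from Inexact Physics-Informed Solutions of Multiplayer Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural approximations of the coupled Hamilton-Jacobi-Bellman system of an $N$-player differential game are known to induce $\varepsilon$-Nash strategies, with $\varepsilon$ linear in the certified residual. We show that the residual need not be paid for. When the players have independent inputs, the part of the residual below a threshold of order $\sigma^2$ can be removed from the regret bound, where $\sigma$ is a computable measure of how strongly the players affect one another. A network that passes one fixed accuracy test is therefore close to an \emph{exact} equilibrium in continuous state feedback, although the system is in general ill-posed. The threshold does not depend on the horizon, and its order in $\sigma$ is optimal. A closed-form correction, which does not need independent inputs, already makes the regret quadratic in the residual.
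\end{abstract}

\section{Introduction}
A feedback Nash equilibrium of a differential game can be read off from any $C^1$ solution of the coupled Hamilton-Jacobi-Bellman (HJB) equations~\cite{basar}. Such solutions are hard to obtain. In more than one space dimension the system is generically not hyperbolic, so its terminal value problem is ill-posed~\cite{bressan}. Existence results rely on special structure, such as linear-quadratic data~\cite{basar} or a scalar state~\cite{bressanshen}, or they give approximate equilibria that use memory or a public signal~\cite{av1,av2}.

Physics-informed neural networks (PINNs)~\cite{raissi} supply approximate solutions, whose residuals can be certified with $\partial$-CROWN~\cite{eiras}. Adams, Cullen, and Alpcan~\cite[Prop.~4.5]{adams} proved that the best-response profile induced by networks $\hat V_i$ has per-player regret at most
\begin{equation}\label{eq:old}
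2(T-t_0)(\delta_{1,i}+\nu M_{\Delta,i})+2\delta_{2,i}.
\end{equation}
Here $\delta_{1,i}$ and $\delta_{2,i}$ bound the interior and terminal residuals, $\nu$ is an artificial viscosity, and $M_{\Delta,i}$ bounds $|\Delta_\bx\hat V_i|$. Related guarantees for optimal control~\cite{liu} and stochastic games~\cite{han} likewise vanish only when the residual does. A nearby exact equilibrium is certified in~\cite{wang}, by a contraction test on feedback gains. We know of no such certificate for the nonlinear first-order HJB system.

We obtain one by using the influence of the players on each other. A player who moves slightly away from a best response loses at second order but changes the other players' costs at first order, an observation familiar in economics~\cite{akerlof,dubey}. The opponents can thus absorb a player's residual cheaply. We then eliminate the second-order loss by convex integration, following the scheme of Nash and Kuiper~\cite{nash,kuiper} and its adaptations to the Euler equations~\cite{dls} and to hyperbolic conservation laws~\cite{cvy}. The contributions are as follows.
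\begin{enumerate}
\item \textbf{Thresholded regret bound}: After a uniformly small change of the networks, the factor $\delta_{1,i}+\nu M_{\Delta,i}$ in \eqref{eq:old} becomes $(\delta_{1,i}+\nu M_{\Delta,i}-\Theta_0)_+$. The threshold $\Theta_0$ is positive under a checkable nondegeneracy condition (Theorem~\ref{thm:main}).
\item \textbf{Exact equilibria}: A stopping test that does not involve $\varepsilon$ certifies a nearby classical solution and a feedback profile with zero regret (Corollary~\ref{cor:exact}).
\item \textbf{Closed-form quadratic bound}: One linear solve per state makes the regret quadratic in the interior residual (Proposition~\ref{prop:quad}).
\item \textbf{Sharpness}: The uncorrected profile can attain \eqref{eq:old} in the limit. Above a constant multiple of $\Theta_0$, every continuous profile can have regret linear in the residual (Proposition~\ref{prop:sharp}).
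\end{enumerate}
A pursuit-evasion game illustrates the hypotheses.

\section{Problem Formulation \& Preliminaries}
We use the model of~\cite{adams}. Write $z=(t,\bx)$, $Z=[t_0,T]\times\R^n$, and $Z^\circ=[t_0,T)\times\R^n$. The players $i\in\mathcal N=\{1,\dots,N\}$ choose actions $\bu_i$ in compact convex sets, and
\[
\dot\bx=f(z)+G(z)\bu,\qquad G=[\,g_1\ \cdots\ g_N\,]\in\R^{n\times m}.
\]
Player $i$ pays $J_i=\int_t^T r_i\,ds+\psi_i(\bx(T))$, where $r_i=\bu_i^\top\mathbf R_i(z)\bu_i+q_i(z,\bu_{-i})$ and $\mathbf R_i\succ0$. All data are continuous on $Z$. Using $\mathbf R_i^{1/2}\bu_i$ as the action, we take $\mathbf R_i=I$ from now on. The joint action set is then a product $\mathcal U(z)\subset\R^m$ that varies continuously with $z$.

We assume that the Jacobian $D_\bu r$ of $r=(r_1,\dots,r_N)$ is continuous, and $\kappa$-Lipschitz in $\bu$ in the operator norm $\|\cdot\|$, with $\kappa\ge2$. If the $q_i$ do not depend on the actions, then $\kappa=2$. Euclidean and Frobenius norms are written $|\cdot|$.

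Guarantees are given on a compact set $\Omega\subset Z$ that no trajectory can leave, as is implicit in~\cite{adams}. Its time slices $\Omega_t$ are nonempty, and $\mathcal X$ denotes their union.

A \emph{profile} is a continuous map $\pi$ on $Z^\circ$ with $\pi(z)\in\mathcal U(z)$. Closed-loop trajectories exist but need not be unique, so we take the worst case. The regret $\Reg_i(\pi)$ is the supremum of $J_i-J_i'$ over all initial points in $\Omega$, where $J_i$ is the cost of any closed-loop trajectory, and $J_i'$ is the cost of any trajectory on which the opponents use $\pi_{-i}$ and player $i$ uses a measurable control. The profile is an $\varepsilon$-Nash equilibrium if $\max_i\Reg_i(\pi)\le\varepsilon$. It is \emph{exact} if this holds with $\varepsilon=0$.

\subsection{Coupled HJB System \& Residual Certificates}
Stack the Hamiltonians as $H(z,P,\bu)=P(f+G\bu)+r(z,\bu)\in\R^N$, with $P\in\R^{N\times n}$. For a $C^1$ function $V=(V_1,\dots,V_N)$, the \emph{induced profile} $\bu[V]$ is the projection of $(-\frac12g_i^\top\nabla_\bx V_i)_{i}$ onto $\mathcal U(z)$. Its $i$th block minimizes $H_i$ over $\bu_i$, whatever the other actions are. Define
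\begin{align*}
F[V]&=f+G\bu[V],\\
e[V]&=\partial_tV+H(z,D_\bx V,\bu[V]),\\
E[V]&=D_\bx V\,G+D_\bu r(z,\bu[V])\in\R^{N\times m}.
\end{align*}
All of these are continuous functions of $z$ and $DV=(\partial_tV,D_\bx V)$. The HJB system is $e[V]=0$ with $V(T,\cdot)=\psi$.

We call $E[V]$ the \emph{externality matrix}. For $\bu=\bu[V]$ and admissible $\bu+\bv$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|H(\bu+\bv)-H(\bu)-E[V]\bv|\le\tfrac\kappa2|\bv|^2,
\end{equation}
where $H$ is evaluated at $(z,D_\bx V)$. If $\bu[V]$ is interior to $\mathcal U(z)$, first-order optimality shows that \emph{row $j$ of $E[V]$ vanishes on the block of player $j$}.

Let $\hat V\in C^1(Z;\R^N)$ be the trained networks, and write $\hat\bu,\hat e,\hat E$ for $\bu[\hat V],e[\hat V],E[\hat V]$. For smooth networks, the residuals certified in~\cite{adams} are $L_{1}=\hat e-\nu\Delta_\bx\hat V$ and $L_2=\hat V(T,\cdot)-\psi$. That certificate implies
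\begin{equation}\label{eq:cert}
|\hat e_i|\le\bar\delta_i:=\delta_{1,i}+\nu M_{\Delta,i}\ \text{on }\Omega,\quad |L_{2,i}|\le\delta_{2,i}\ \text{on }\mathcal X .
\end{equation}
We use nothing else about the training procedure.

\section{Correcting PINN Solutions of the HJB System}\label{sec:method}
Let $\rho(z)$ be the distance from $\hat\bu(z)$ to the complement of $\mathcal U(z)$. The \emph{externality margin} is the continuous function
\[
\sigma(z)=\min\Big\{\min_{|y|=1}|\hat E(z)^\top y|,\ \kappa\rho(z)\Big\}.
\]
It involves only first derivatives of the networks. For two players with unsaturated actions, $\sigma>0$ says that neither Hamiltonian is stationary in the opponent's action.

Let $Z_+$ be the relatively open set on which $\sigma>0$ and $G$ has full column rank. The rank condition holds, for instance, when the players drive separate vehicles without redundant actuators. Put $Q=N^{3/2}(n+2)$ and
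\begin{equation}\label{eq:theta}
\Theta_*(z)=\frac{c^4\,\sigma(z)^2}{\kappa N^5(n+2)^2},\qquad \Theta_0=\min_\Omega\Theta_* ,
\end{equation}
where $c>0$ is an absolute constant fixed after Lemma~\ref{lem:stage}. A \emph{threshold} is a continuous function $\Theta$ on $Z$ with compact support in $Z_+$ and $0\le\Theta\le\Theta_*$. The zero function is always a threshold. If $\Omega\subset Z_+$, a cutoff gives a threshold equal to $\Theta_*$ on $\Omega$.

If $\hat E\bv=\hat e$, then playing $\hat\bu-\bv$ cancels the residual to first order, but the actions are no longer best responses. Algorithm~\ref{alg} obtains the same effect while keeping them best responses. It adds small, rapidly oscillating waves to $\hat V$.

\begin{algorithm}
\caption{Residual Removal by Traveling Waves}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: Networks $\hat V$, threshold $\Theta$
\State $V^{(0)}\gets\hat V$;\quad $d_i\gets\max\{-\Theta,\min\{\hat e_i,\Theta\}\}$
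\For{$k=0,1,2,\dots$}
\State $d^{(k)}\gets e[V^{(k)}]-\hat e+d$ \Comment{Part still to be removed}
\State Solve $E[V^{(k)}]\bv=d^{(k)}$ and choose small patches
\State Add one wave per patch and player (Lemma~\ref{lem:stage})
\State Call the result $V^{(k+1)}$
\EndFor
\State \textbf{Return}: $V=\lim_kV^{(k)}$ and $\bu[V]$
\end{algorithmic}
\end{algorithm}

Each wave has a relative amplitude $b$ and travels at a small speed $\mu$ relative to the closed-loop flow. It makes the action of one player oscillate together with the gradients of the other players' values. The product of these oscillations has a nonzero mean of order $\sigma\mu b^2$, as in the Stokes drift of water waves. A second harmonic, a device also used in~\cite{kuiper,cvy}, makes the effect nearly independent of the phase. The wave leaves an error of order $\mu^2b$ in the equation of the oscillating player, which is negligible when $\mu\ll\sigma b$. Unlike the waves in~\cite{cvy}, these do not require hyperbolicity.

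\section{Main Results}
We first recall the verification argument and derive the quadratic bound. We then analyze one stage of Algorithm~\ref{alg} and iterate it to prove the main theorem. Exactness, stopping, and sharpness follow.

\begin{lemma}[Verification, cf.~\cite{adams}]\label{lem:ver}
Let $V$ be continuous on $Z$ and $C^1$ on $Z^\circ$, with $|V_i(T,\cdot)-\psi_i|\le\delta_{2,i}$ on $\mathcal X$. Let $\pi$ be a profile. Suppose that on $\Omega\cap Z^\circ$
\[
|\partial_tV_i+H_i(\pi)|\le p(t),\quad H_i(\pi)-\min_{\bu_i}H_i(\bu_i,\pi_{-i})\le p'(t),
\]
where $H$ is evaluated at $(z,D_\bx V)$. Then $\Reg_i(\pi)\le\int_{t_0}^T(2p+p')\,dt+2\delta_{2,i}$.
\end{lemma}

\begin{proof}
Along any trajectory from $z=(t,\bx)\in\Omega$, the chain rule gives
\begin{multline}\label{eq:chain}
J_i=V_i(z)+\psi_i(\bx(T))-V_i(T,\bx(T))\\
+\lim_{T'\uparrow T}\int_t^{T'}\big(\partial_tV_i+H_i(\bu(s))\big)\,ds .
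\end{multline}
The integrand is at most $p$ under $\pi$, and at least $-p-p'$ under a deviation of player $i$. Subtract the two expressions.
\end{proof}

\begin{proposition}[Quadratic Regret in Closed Form]\label{prop:quad}
Let $\sigma\ge\sigma_0>0$ on $\Omega$, and let $\bar\delta=(\bar\delta_i)_i$ satisfy $|\bar\delta|\le\sigma_0^2/\kappa$. Then $\pi=\hat\bu-\hat E^\top(\hat E\hat E^\top)^{-1}\hat e$ is admissible on $\Omega$, and
\[
\Reg_i(\pi)\le(\kappa+1)(T-t_0)\,|\bar\delta|^2/\sigma_0^2+2\delta_{2,i}.
\]
\end{proposition}

\begin{proof}
The shift $\bv=\pi-\hat\bu$ satisfies $|\bv|\le|\bar\delta|/\sigma_0\le\rho$, so $\pi$ is admissible. Since $\hat E\bv=-\hat e$, \eqref{eq:taylor} gives $|\partial_t\hat V+H(\pi)|\le\frac\kappa2|\bv|^2$. Since $\hat\bu$ is interior, the best-response gap of player $i$ equals $|\bv_i|^2$. Apply Lemma~\ref{lem:ver} to $\hat V$.
\end{proof}

For the iteration we measure residuals with the weight $W=(\hat E\hat E^\top)^{-1/2}$, defined on $Z_+$. The matrix $W\hat E$ has orthonormal rows, $\|W\|\le1/\sigma$, and $\Lambda:=\|W^{-1}\|=\|\hat E\|\ge\sigma$.

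\begin{lemma}[One Correction Stage]\label{lem:stage}
There are absolute constants $C\ge1$ and $c_0\in(0,\frac14]$ such that the following holds for $0<c\le c_0$. Let $S\subset Z_+$ be compact, and let $\mathcal A\subset S$ be a relatively open subset of $Z^\circ$. Let $\beta:\mathcal A\to(0,c/\sqrt N]$ be continuous, and put
\begin{equation}\label{eq:param}
\mu=\frac{c\sigma\beta}{\kappa Q},\qquad \zeta=\frac{\mu\beta^2}{Q}=\frac{c\sigma\beta^3}{\kappa Q^2}.
\end{equation}
Suppose that $V\in C^1(\mathcal A;\R^N)$ and $d\in C(\mathcal A;\R^N)$ satisfy $|Wd|\le\zeta$ and
\begin{equation}\label{eq:near}
\|W(E[V]-\hat E)\|\le\tfrac14,\qquad|\bu[V]-\hat\bu|\le\tfrac{\sigma}{4\kappa}.
\end{equation}
Then for every $\eta>0$ there is a locally finite family of smooth functions $w_l$ with compact supports in $\mathcal A$ such that $V'=V+\sum_lw_l$ satisfies, on $\mathcal A$,
\begin{gather}
|W(e[V']-e[V]+d)|\le\zeta/8,\label{eq:s1}\\
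\|W(E[V']-E[V])\|\le C\beta,\quad|\bu[V']-\bu[V]|\le C\beta\mu,\label{eq:s2}\\
\textstyle\sum_l\|w_l\|_\infty\le\eta,\qquad\sum_l|Dw_l|\le K\beta.\label{eq:s3}
\end{gather}
Here $K$ depends only on the game, $\hat V$, and $S$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ are absolute and do not depend on $c$. By \eqref{eq:param},
\begin{equation}\label{eq:rel}
\zeta\le\mu\le c\sigma/\kappa\le\Lambda,\qquad\kappa\mu^2\beta/\sigma=c\zeta .
\end{equation}

\emph{Step 1: Patches.} Write $\bu^0,F^0,E^0,e^0$ for the quantities associated with $V$. By \eqref{eq:near}, the $N$ singular values of $WE^0$ lie in $[\frac34,\frac54]$. Using the pseudoinverse, set $\bv=(WE^0)^+Wd$. This function is continuous, $E^0\bv=d$, and $|\bv|\le2\zeta$. Let $\Xi=G(G^\top G)^{-1}$, so that $G^\top\Xi=I$.

By continuity, each point of $\mathcal A$ has a neighborhood, relatively compact in $\mathcal A$, in which any two points $z,z'$ satisfy
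\begin{equation}\label{eq:patch}
\begin{gathered}
|\mu(z')-\mu|\le\beta\mu,\qquad|\bv(z')-\bv|\le\beta\zeta,\\
\|G^\top\Xi(z')-I\|\le\zeta/\Lambda,\\
|\Xi(z')^\top(F^0-F^0(z'))|\le\beta\mu .
\end{gathered}
\end{equation}
Here and below, functions without an argument are evaluated at $z$. Every open cover of a subset of $\R^{n+1}$ has a locally finite open refinement in which each point lies in at most $n+2$ sets~\cite{engelking}. Normalizing a subordinate partition of unity gives a countable, locally finite family of smooth functions $\chi_\alpha\ge0$ with $\sum_\alpha\chi_\alpha^2=1$. Each has compact support in one of the neighborhoods above, and at most $n+2$ are nonzero at any point. Pick $z_\alpha\in\operatorname{supp}\chi_\alpha$.

Enumerate the pairs $(\alpha,j)$, $j\in\mathcal N$, by $l=1,2,\dots$. Write $\bv(z_\alpha)=\sum_j|\bv_j(z_\alpha)|\,\omega_{(\alpha,j)}$, where $\omega_{(\alpha,j)}\in\R^m$ is a unit vector supported on the block of player $j$. For $l=(\alpha,j)$ define constants $\xi_l,\tau_l$ and a function $b_l$ by
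\begin{gather*}
\xi_l=\Xi(z_\alpha)\omega_l,\qquad\tau_l=\mu(z_\alpha)-\xi_l^\top F^0(z_\alpha),\\
b_l=\chi_\alpha\sqrt{2|\bv_j(z_\alpha)|/\mu(z_\alpha)} .
\end{gather*}
By \eqref{eq:patch},
\begin{equation}\label{eq:decomp}
\sum_l\tfrac12\mu(z_\alpha)b_l^2\omega_l=\sum_\alpha\chi_\alpha^2\bv(z_\alpha)=\bv+O(\beta\zeta).
\end{equation}
On $\operatorname{supp}\chi_\alpha$ we have $|\bv(z_\alpha)|\le3\zeta$ and $\mu/2\le\mu(z_\alpha)\le2\mu$. This gives the first of the bounds
\begin{equation}\label{eq:sums}
\sum_l\mu b_l^2\le12\sqrt N\zeta,\qquad\sum_lb_l\le4\beta .
\end{equation}
The second follows by Cauchy--Schwarz and \eqref{eq:param}, since at most $N(n+2)$ terms are nonzero.

We now construct $V^l=V^{l-1}+w_l$ successively from $V^0=V$. With $\bu^l,F^l,E^l,e^l$ denoting the associated quantities, we maintain
\begin{equation}\label{eq:ind}
\|W(E^l-E^0)\|\le\tfrac14,\qquad|\bu^l-\bu^0|\le\mu .
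\end{equation}

\emph{Step 2: The algebra of one wave.} Assume \eqref{eq:ind} for $l-1$. We work on $\operatorname{supp}\chi_\alpha$ and drop the subscript $l=(\alpha,j)$. By \eqref{eq:near} and \eqref{eq:rel}, $\|WE^{l-1}\|\le2$, and $\bu^{l-1}$ has distance at least $\sigma/(2\kappa)$ from the complement of $\mathcal U(z)$. Put
\[
h=E^{l-1}\omega,\qquad\omega'=G^\top\xi,\qquad\tilde\mu=\tau+\xi^\top F^{l-1}.
\]
Then $|Wh|\le2$, and $h_j=0$ because $\bu^{l-1}$ is interior. By \eqref{eq:patch}, $|\omega'-\omega|\le\zeta/\Lambda\le1$. Since $F^{l-1}=F^0+G(\bu^{l-1}-\bu^0)$,
\begin{equation}\label{eq:speed}
|\tilde\mu-\mu(z_\alpha)|\le\beta\mu+2|\bu^{l-1}-\bu^0| .
\end{equation}
In particular $|\tilde\mu|\le5\mu$. Let $\mathbf 1_j$ be the $j$th basis vector of $\R^N$. For $\theta\in\R$ define
\[
s=\tilde\mu\big(-b\cos\theta+\tfrac12b^2\cos2\theta\big),\qquad a=bh\cos\theta-2s\mathbf 1_j .
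\]
Then $s=O(\mu b)$ and $Wa=O(b)$, so $a=O(\Lambda b)$. Moreover,
\begin{equation}\label{eq:key}
b\cos\theta\,(\tilde\mu+s)+s=-\tfrac12\tilde\mu b^2(1-b\cos\theta\cos2\theta).
\end{equation}

Let $\delta\bu,\delta E,\delta e$ be the changes caused at $z$ by adding the matrix $a\,(\tau,\xi^\top)$ to $DV^{l-1}$. The unconstrained minimizer of player $i$ moves by $-\frac12a_i\omega_i'$, where $\omega_i'$ is block $i$ of $\omega'$. As $a_j=-2s$ and $\omega$ is supported on block $j$, the joint move is $s\omega+O(b\zeta)=O(\mu b)$. For small $c_0$ this is less than $\sigma/(2\kappa)$. Hence the constraints stay inactive, and
\begin{equation}\label{eq:du}
\delta\bu=s\omega+O(b\zeta)=O(\mu b),\quad\omega'^\top\delta\bu=s+O(b\zeta).
\end{equation}
By the definition of $E$,
\begin{equation}\label{eq:dE}
W\delta E=Wa\,\omega'^\top+O(\kappa|\delta\bu|/\sigma)=O(b).
\end{equation}
By the definition of $e$ and \eqref{eq:taylor},
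\[
\delta e=a(\tilde\mu+\omega'^\top\delta\bu)+E^{l-1}\delta\bu+O(\kappa|\delta\bu|^2).
\]
Multiply by $W$ and insert \eqref{eq:du}, then use \eqref{eq:key}:
\begin{align}
W\delta e&=W\big(a(\tilde\mu+s)+sh\big)+O(b\zeta+\kappa\mu^2b^2/\sigma)\notag\\
&=-\tfrac12\tilde\mu b^2Wh+O(\mu b^3+\kappa\mu^2b/\sigma+b\zeta).\label{eq:de}
\end{align}
The term $-2s(\tilde\mu+s)W\mathbf 1_j=O(\mu^2b/\sigma)$ has been absorbed in the error. All these estimates are uniform in $\theta$.

\emph{Step 3: Realizing the wave.} We can write $a=\chi_\alpha(A_1\cos\theta+A_2\cos2\theta)$ with $A_1,A_2$ continuous on $\operatorname{supp}\chi_\alpha$. Take smooth uniform approximations $\tilde A_1,\tilde A_2$ and set
\[
w_l=\frac{\chi_\alpha}{\lambda}\big(\tilde A_1\sin\theta+\tfrac12\tilde A_2\sin2\theta\big),\quad\theta=\lambda(\tau t+\xi^\top\bx).
\]
Choosing first the approximations and then a large $\lambda$ makes $w_l$ and $Dw_l-a\,(\tau,\xi^\top)$ uniformly as small as we wish. The functions $\beta$ and $\zeta$ have positive minima on $\operatorname{supp}\chi_\alpha$, and $\bu,E,e$ are uniformly continuous in $(z,DV)$ on compact sets. We can therefore arrange that
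\begin{equation}\label{eq:real}
\|w_l\|_\infty\le2^{-l}\eta,\qquad|Dw_l-a\,(\tau,\xi^\top)|\le2^{-l}\beta,
\end{equation}
and that the actual increments of $\bu,WE,We$ differ from $\delta\bu,W\delta E,W\delta e$ by at most $2^{-l}\beta\min\{1,\zeta\}$. Outside $\operatorname{supp}\chi_\alpha$ nothing changes.

Summing \eqref{eq:du} and \eqref{eq:dE} over the first $l$ waves and using \eqref{eq:sums} gives
\begin{equation}\label{eq:fine}
\|W(E^l-E^0)\|\le C\beta,\qquad|\bu^l-\bu^0|\le C\beta\mu .
\end{equation}
The constant $C$ is absolute, because Step~2 used only \eqref{eq:ind} about the earlier waves. If $Cc_0\le\frac14$, then \eqref{eq:ind} holds for $l$ and the induction continues. By local finiteness, \eqref{eq:fine} proves \eqref{eq:s2}. Since $\Lambda$, $\Xi$, and the admissible velocities are bounded on $S$, the vectors $(\tau_l,\xi_l^\top)$ are uniformly bounded. So \eqref{eq:sums} and \eqref{eq:real} prove \eqref{eq:s3}.

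\emph{Step 4: The new residual.} By \eqref{eq:speed} and \eqref{eq:fine}, $\tilde\mu=\mu(z_\alpha)+O(\beta\mu)$ and $Wh=WE^0\omega_l+O(\beta)$. As $b_l\le4\beta$, \eqref{eq:de} yields
\begin{multline*}
W(e^l-e^{l-1})=-\tfrac12\mu(z_\alpha)b_l^2\,WE^0\omega_l\\
+O\big(\beta\mu b_l^2+\kappa\mu^2b_l/\sigma+b_l\zeta+2^{-l}\beta\zeta\big).
\end{multline*}
Sum over $l$, and use \eqref{eq:decomp}, \eqref{eq:sums}, and $E^0\bv=d$:
\[
W(e[V']-e[V]+d)=O\big(\sqrt N\beta\zeta+\kappa\mu^2\beta/\sigma\big).
\]
By \eqref{eq:rel} and $\sqrt N\beta\le c$, the right side is $O(c\zeta)$. For small $c_0$ this proves \eqref{eq:s1}.
\end{proof}

We now fix $c=\min\{c_0,(8C)^{-3}\}$ in \eqref{eq:theta}.

\begin{theorem}[Thresholded $\varepsilon$-Nash Bound]\label{thm:main}
Let $\hat V$ satisfy \eqref{eq:cert}, let $\Theta$ be a threshold, and let $\eta>0$. There is a function $V$, continuous on $Z$ and $C^1$ on $Z^\circ$, with $\|V-\hat V\|_\infty\le\eta$ and $V(T,\cdot)=\hat V(T,\cdot)$, such that
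\begin{equation}\label{eq:soft}
|e_i[V]|=(|\hat e_i|-\Theta)_+\quad\text{on }Z^\circ,\ i\in\mathcal N .
\end{equation}
Its induced profile satisfies $|\bu[V]-\hat\bu|^3\le Q|\hat e|^2/(\kappa\sigma)$ on $Z_+\cap Z^\circ$, and
\begin{equation}\label{eq:main}
\Reg_i(\bu[V])\le2\int_{t_0}^T\max_{\Omega_t}(|\hat e_i|-\Theta)_+\,dt+2\delta_{2,i}.
\end{equation}
In particular, if $\Omega\subset Z_+$, then $\Theta_0>0$ and $V$ can be chosen with regret at most
\begin{equation}\label{eq:new}
2(T-t_0)(\delta_{1,i}+\nu M_{\Delta,i}-\Theta_0)_++2\delta_{2,i}.
\end{equation}
\end{theorem}

\begin{proof}
Let $d$ be the clipped residual of Algorithm~\ref{alg}. Put $S=\operatorname{supp}\Theta$ and $\mathcal A=\{z\in Z^\circ:d(z)\ne0\}$. Define
\[
\beta_0=\big(\kappa Q^2|Wd|/(c\sigma)\big)^{1/3}
\]
on $Z_+$, and $\beta_0=0$ elsewhere. This function is continuous on $Z$, because $d$ is continuous with compact support in $Z_+$. From $|Wd|\le\sqrt N\Theta_*/\sigma$ and \eqref{eq:theta} we get $\beta_0\le c/\sqrt N$. Let $\beta_k=2^{-k}\beta_0$, and define $\mu_k,\zeta_k$ by \eqref{eq:param}. Then $\zeta_k=8^{-k}|Wd|$.

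\emph{Iteration.} Start from $V^{(0)}=\hat V$ and $d^{(0)}=d$. At stage $k$, apply Lemma~\ref{lem:stage} to $V^{(k)}$ and $d^{(k)}=e[V^{(k)}]-\hat e+d$, with $\beta_k$ and $2^{-k-1}\eta$. Its hypotheses hold by induction. Indeed, \eqref{eq:s1} gives $|Wd^{(k+1)}|\le\zeta_k/8=\zeta_{k+1}$, and summing \eqref{eq:s2} gives
\begin{gather*}
\|W(E[V^{(k+1)}]-\hat E)\|\le2C\beta_0\le\tfrac14,\\
|\bu[V^{(k+1)}]-\hat\bu|\le2C\beta_0\mu_0\le\tfrac{\sigma}{4\kappa}.
\end{gather*}

\emph{Convergence.} Extend the waves $w_{k,l}$ of all stages by zero, and put $V=\hat V+\sum_{k,l}w_{k,l}$. By \eqref{eq:s3} the series converges uniformly on $Z$. Its sum is bounded by $\eta$ and vanishes at $t=T$. Also $\sum_l|Dw_{k,l}|\le2^{-k}K\beta_0$ on $Z^\circ$.

Let $Y\subset Z^\circ$ be compact and let $\epsilon>0$. On $Y\cap\{\beta_0<\epsilon\}$, the whole series $\sum_{k,l}|Dw_{k,l}|$ is at most $2K\epsilon$. The set $Y\cap\{\beta_0\ge\epsilon\}$ is a compact subset of $\mathcal A$. On it each stage is a finite sum, and the stages decay geometrically. Hence $\sum_{k,l}|Dw_{k,l}|$ converges uniformly on $Y$, and $V$ is $C^1$ on $Z^\circ$.

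\emph{Conclusion.} On $\mathcal A$ we have $d^{(k)}\to0$, so $e[V]=\hat e-d$. On $Z^\circ\setminus\mathcal A$ we have $DV=D\hat V$ and $d=0$, so the same identity holds. This proves \eqref{eq:soft}. The bound on the actions follows from
\[
(2C\beta_0\mu_0)^3=8C^3c\,\sigma Q|Wd|^2/\kappa\le Q|\hat e|^2/(\kappa\sigma).
\]
Lemma~\ref{lem:ver} with $p'=0$ gives \eqref{eq:main}. Taking $\Theta=\Theta_*$ on $\Omega$ gives \eqref{eq:new}.
\end{proof}

The choice $\Theta=0$ recovers \eqref{eq:old}. Once $\bar\delta_i\le\Theta_0$, the interior residual, the viscosity, and the horizon all disappear from \eqref{eq:new}. If the architecture also enforces $\hat V(T,\cdot)=\psi$, the equilibrium is exact. Otherwise a bound on the gradient of $L_2$ suffices.

\begin{corollary}[Certificate of an Exact Equilibrium]\label{cor:exact}
Let $\Omega\subset Z_+$, $\psi\in C^1$, and $|D_\bx L_2|\le\delta_4$ on $\mathcal X$. Let $\bar F,\bar\Lambda,\gamma$ be the maxima over $\Omega$ of the admissible speed $|f+G\bu|$, of $\|\hat E\|$, and of $\|G\|$. Suppose that
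\begin{equation}\label{eq:test}
\max_i(\delta_{1,i}+\nu M_{\Delta,i})+(\bar F+\bar\Lambda\gamma)\delta_4\le\Theta_0/4 .
\end{equation}
Then for each $\eta>0$ the HJB system has a $C^1$ solution $V$ on $\Omega\cap Z^\circ$, continuous up to $t=T$, with $|V_i-\hat V_i|\le\delta_{2,i}+\eta$ on $\Omega$. The profile $\bu[V]$ is an exact Nash equilibrium with costs $V$.
\end{corollary}

\begin{proof}
Let $\tilde V(t,\bx)=\hat V(t,\bx)-L_2(\bx)$, so that $\tilde V(T,\cdot)=\psi$. Put $\sigma_0=\min_\Omega\sigma\le\bar\Lambda$. Since $\Theta_0\le\sigma_0^2/\kappa$, \eqref{eq:test} gives $\kappa\gamma\delta_4\le\sigma_0/4$. Projections are nonexpansive, so on $\Omega$
\[
|\bu[\tilde V]-\hat\bu|\le\gamma\delta_4/2,\qquad\|E[\tilde V]-\hat E\|\le\kappa\gamma\delta_4 .
\]
Hence $\tilde V$ has margin at least $\sigma_0/2$ on $\Omega$, and it admits a threshold that is at least $\Theta_0/4$ there. By \eqref{eq:taylor},
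\[
|e[\tilde V]-\hat e|\le\bar F\delta_4+\tfrac12\bar\Lambda\gamma\delta_4+\tfrac\kappa8\gamma^2\delta_4^2\le(\bar F+\bar\Lambda\gamma)\delta_4 .
\]
So $|e_i[\tilde V]|\le\Theta_0/4$ on $\Omega$. Apply Theorem~\ref{thm:main} to $\tilde V$. The costs are identified by \eqref{eq:chain}.
\end{proof}

\begin{proposition}[Stopping Independently of $\varepsilon$]\label{prop:stop}
Stop training at any iterate that satisfies the hypotheses of Corollary~\ref{cor:exact}. For every $\varepsilon>0$, adding finitely many waves to $\hat V-L_2$ induces an $\varepsilon$-Nash equilibrium. If $\hat V,\psi\in C^2$ and $f,g_i,\mathbf R_i$ are Lipschitz, this profile is locally Lipschitz and its trajectories are unique.
\end{proposition}

\begin{proof}
List all the waves in one sequence. By the proof of Theorem~\ref{thm:main}, the derivatives of the partial sums are uniformly bounded on $\Omega$ and converge uniformly on compact subsets of $Z^\circ$. By dominated convergence, their residuals satisfy $\int\max_{\Omega_t}|e|\,dt\to0$. Lemma~\ref{lem:ver} gives the first claim. For the second, the minimizer of a strongly convex quadratic over a fixed compact convex set is locally Lipschitz in the coefficients.
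\end{proof}

The stopping rule of~\cite[Prop.~4.7]{adams} needs interior residuals of order $\varepsilon/(T-t_0)$, whereas \eqref{eq:test} serves all $\varepsilon$ at once. As in~\cite{adams}, we do not prove that the optimizer passes the test.

We turn to sharpness. Consider two players on $[0,1]$ with $\dot x_i=u_i$, $|u_i|\le\bar u$, and
\begin{equation}\label{eq:game}
\begin{gathered}
r_1=u_1^2+\delta\max\{-1,1-|x_1|/\ell\},\qquad r_2=u_2^2,\\
\psi=(\sigma x_2,\sigma x_1),\qquad\Omega=\{|x_1|,|x_2|\le\bar u(1+t)\},
\end{gathered}
\end{equation}
where $\bar u\ge\sigma/2>0$. For $\hat V=\psi$ we have $\hat\bu=0$, $\bar\delta_1=\delta$, $\bar\delta_2=0$, $L_2=0$, and $\kappa=2$. The margin equals the constant $\sigma$. By Theorem~\ref{thm:main}, an exact equilibrium exists whenever $\delta\le\Theta_0=2^{-10}c^4\sigma^2$.

\begin{proposition}[Sharpness]\label{prop:sharp}
In the game \eqref{eq:game}:
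\begin{enumerate}
\item For every $\delta>0$, $\Reg_1(\hat\bu)\to2\delta$ as $\ell\to0$.
\item If $\delta\ge2^{12}\sigma^2$ and $\bar u=\ell=\sqrt\delta$, then every profile $\pi$ has $\Reg_1(\pi)\ge\delta/32$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) From the origin, $\hat\bu$ costs player 1 exactly $\delta$. Moving at speed $\bar u$ to $x_1=2\ell$ and stopping there has a cost that tends to $-\delta$. The matching upper bound is \eqref{eq:old}.

2) Put $X=x_1/\sqrt\delta$ and $U=u_1/\sqrt\delta$. For trajectories in $\Omega$ that start at time $0$,
\[
J_1=\delta(1+\mathcal I)+\sigma x_2(1),\qquad\mathcal I=\int_0^1(U^2-|X|)\,dt .
\]
The field $\pi$ is bounded and continuous on $Z^\circ$. By Carath\'eodory's theorem, applied backward in time, some closed-loop trajectory has $\bx(1)=0$. It lies in $\Omega$. Let $X_0=|X(0)|$. Use $|X(t)|\le X_0+\int_0^t|U|$ for $t\le\frac12$, and $|X(t)|\le\int_t^1|U|$ for $t\ge\frac12$. This gives
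\[
\mathcal I\ge-\frac{X_0}2+\int_0^1\big(U^2-|t-\tfrac12||U|\big)dt\ge-\frac{X_0}2-\frac1{48}.
\]
If player 1 instead moves away from $0$ with $|U|=(1-t)/2$, then $\mathcal I=-X_0-\frac1{12}$. The two values of $x_2(1)$ differ by at most $2\sqrt\delta$. So the gain is at least $\delta/16-2\sigma\sqrt\delta\ge\delta/32$.
\end{proof}

Thus \eqref{eq:old} cannot be improved on the basis of \eqref{eq:cert} and the margin unless the profile is changed. For $N=n=2$, the threshold is optimal up to an absolute factor. In particular, no positive threshold is valid independently of the margin.

\begin{remark}
The margin vanishes where an action saturates, in zero-sum games with $\hat V_2=-\hat V_1$, and at the origin for quadratic value functions of linear-quadratic games. Theorem~\ref{thm:main} leaves the residual unchanged at such points. A quadratic bound still holds in these games if derivatives of the residuals are certified. Let $F[\hat V]$, $\hat e_i$, and $L_{2,i}$ be Lipschitz in $\bx$ with constants $L$, $\ell_1$, and $\ell_2$. For a deviation $\bu_i(\cdot)$, put $\bv=\bu_i-\hat\bu_i$ along its trajectory. By Gr\"onwall's inequality, it displaces the state by at most $\gamma\exp(L(T-t_0))\int|\bv|$. By strong convexity, it raises $H_i$ by at least $|\bv|^2$. So \eqref{eq:chain} bounds its gain by $\int(B|\bv|-|\bv|^2)$, where $B=\gamma\exp(L(T-t_0))((T-t_0)\ell_1+\ell_2)$. Hence $\Reg_i(\hat\bu)\le(T-t_0)B^2/4$.
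\end{remark}

\section{Analytical Example}
A pursuer and an evader move in $\R^3$ with $\dot\bx_i=\bu_i$ and $|\bu_i|\le k$. The terminal costs are $\psi_p=-\psi_e=k|\bx_p-\bx_e|$. The running costs are $r_i=|\bu_i|^2+q_i(t,\bx)$, where the $q_i$ are arbitrary continuous functions that model, say, terrain. Each player pays only for its own effort, so the game is not zero-sum. Let $\Omega$ be the set reachable from a compact set of initial states whose separation exceeds $2k(T-t_0)$.

\textbf{Certificate}: Near $\Omega$, take $\hat V_i=\psi_i+k^2(T-t)/4$. With $\mathbf n=(\bx_p-\bx_e)/|\bx_p-\bx_e|$, direct calculation gives $\hat\bu_p=\hat\bu_e=-k\mathbf n/2$, $\hat e_i=q_i$, $L_2=0$, and
\[
\hat E=-k\begin{bmatrix}0&\mathbf n^\top\\ \mathbf n^\top&0\end{bmatrix}.
\]
Hence $G=I$, $\kappa=2$, $\sigma=k$, and $\Theta_0=2^{-12}c^4k^2$.

\textbf{Regret bounds}: Let $|q_i|\le\delta$ on $\Omega$. The bound \eqref{eq:old} is $2(T-t_0)\delta$. For $\delta\le k^2/3$, Proposition~\ref{prop:quad} gives the strategies
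\[
\pi_p=(q_e/k-k/2)\,\mathbf n,\qquad\pi_e=(q_p/k-k/2)\,\mathbf n,
\]
with regret at most $6(T-t_0)\delta^2/k^2$. For $\delta\le\Theta_0$, Theorem~\ref{thm:main} gives an exact equilibrium, whatever the horizon.

\textbf{Ill-posedness}: Linearize the HJB system at $\hat V$. At the frequency $(\xi_p,\xi_e)$, its characteristic speeds relative to the flow are $\pm\frac k2\sqrt{(\mathbf n^\top\xi_p)(\mathbf n^\top\xi_e)}$. These are nonreal on an open cone, so the exact equilibrium is obtained where the system is not hyperbolic.

\section{Conclusions \& Future Work}
When players with independent inputs affect each other nondegenerately, a PINN residual below a threshold of order $\sigma^2$ causes no regret after correction, and a test at fixed accuracy certifies an exact feedback equilibrium. The constant $c$ is small and has not been optimized, and the number of waves may grow exponentially with $n$. Algorithm~\ref{alg} is therefore mainly a proof of existence, while Proposition~\ref{prop:quad} can be implemented directly. It remains to determine whether the factor $N^5(n+2)^2$ in \eqref{eq:theta} is necessary, and whether exactness persists when $\sigma$ vanishes only on a set of high codimension.

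\end{document}
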